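# Counterfactual Forecasting under Feedback, without Overlap or Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual forecasts are made in order to choose treatments. Once they are used this way, the treatment pattern depends on past outcomes and may have no overlap. We show that in an $N\times T$ factor panel of fixed rank, the factor dynamics can replace both randomization and overlap. We assume stable VAR(1) factors, independent sub-Gaussian shocks, innovations with a bounded density, and an explicit asymmetry condition. The condition holds for almost every coefficient matrix when the factor mean or the innovation skewness is nonzero. The policy may use the entire past, including the latent variables.

Suppose each period reveals between $m$ and $O(m)$ rows, whose loadings are not concentrated near a hyperplane, and each row is observed at least $n$ times, with $m$ and $n$ at least polylogarithmic. Then all counterfactual means, at all origins and horizons, can be estimated with error $(NT)^{o(1)}/\sqrt{\min\{m,n\}}$, even if the pattern is sparse and disconnected. This is optimal up to the subpolynomial factor. The general estimator is not computationally efficient. When each period reveals a constant fraction of the rows, we give a nearly linear time algorithm with row-specific rates. Counterexamples show that neither asymmetry nor non-anticipation can be dropped.

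## 1 Introduction

Factor methods for causal panels predict an unobserved outcome by linking it to observed ones. Two periods are put in the same coordinates through the units they share, and two units through the periods they share. Guarantees therefore ask for donor units, a connected observation pattern, or treatment probabilities bounded away from zero.

Deb, Dwivedi and Basu (2025) use such a model to forecast beyond the end of the panel. With an intercept added, their model for one treatment arm is

$$Y_{j,t}=\Lambda_j^\top F_t+\varepsilon_{j,t}\ \text{ if } W_{j,t}=1,\qquad F_t=\mu+AF_{t-1}+\eta_t. \tag{1}$$

Their method, FOCUS, has error $O_{\mathbb P}(N^{-1/2}+T^{-1/2})$ when $W$ is independent of the factors and the noise, and every two periods share a constant fraction of the units. They leave sequential policies open.

Both conditions can fail once the forecasts are put to use. A mobile health system that prompts the users with the largest predicted benefit selects on past factors, past noise and loadings. It need not randomize, and it may prompt disjoint groups on different days. We ask whether counterfactuals can still be forecast from the data that such a system leaves behind.

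### 1.1 Related works

Xiong and Pelger (2023) require pairwise overlap, Bai and Ng (2021) and Agarwal et al. (2023) require observed blocks, and Lei and Ross (2023) require a sufficiently connected overlap graph. Shen (2026) forecasts a never-treated unit from treated donors in a block design. Bai and Wang (2026) let treatment change the loadings on common factors, which they recover from untreated units.

Feedback is allowed by Dwivedi et al. (2022), who obtain entrywise guarantees for pooled adaptive policies with independent time factors and a lower bound on the assignment probabilities. Zhang (2026) allows selection on lagged outcomes and latent traits, and estimates average effects by matching with untreated units.

The idea that dynamics can align non-overlapping blocks appears in Nonnenmacher, Turaga and Macke (2017, Sec. 2.4), in their work on stitching neural recordings. They consider prescribed recording schedules and evaluate their method empirically. The idea that fresh randomness can replace exploration is known for greedy bandits (Kannan et al., 2018), where the contexts are observed.

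### 1.2 Our contributions

All results use the model of Sec. 2. The upper bounds also need asymmetric dynamics and a *regular* pattern, meaning that the cross-sections have comparable sizes and nondegenerate loadings. No two periods need share a row.

1. For every non-anticipating policy, the largest forecast error is $(NT)^{o(1)}/\sqrt{\min\{m,n\}}$, provided $m$ and $n$ are at least polylogarithmic (Thm. 4.1). Simultaneous finite-sample confidence intervals follow (Cor. 4.1).
2. If $m\asymp N$, a nearly linear time algorithm attains row-specific rates with only logarithmic losses (Thm. 4.2). For several arms with common factors and continuously distributed loadings, it needs no condition on the policy other than non-anticipation (Cor. 4.2).
3. The rate cannot be improved beyond these losses. Consistency can fail for symmetric dynamics, for singular $A$, and for anticipating policies (Thm. 4.3).

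Two explanations of the same data differ in period $t$ by a change of coordinates $H_t$. Overlap is the usual way to make $H_t$ constant. We show instead that a small circuit computes $H_t$ from the treatment pattern. Thus $H_t$ behaves like a predictable process, although it is chosen in hindsight. A predictable change of coordinates that maps an asymmetric autoregression to another autoregression must be nearly constant.

The tests we use go back to Kolmogorov's (1963) selection rules and resemble multicalibration (Hébert-Johnson et al., 2018). The circuit comes from sample compression (Littlestone and Warmuth, 1986). We pass from average to uniform error by a level-set iteration in the style of De Giorgi (1957).

**Organization.** Sec. 2 gives the model, Sec. 3 the estimators and Sec. 4 the results. The proofs are in the appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\ell=\log^3(NT)$. The rank $r$ and a bound $B\ge2$ are fixed. The positive constants $c$ and $C$ depend only on them.

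## 2 Problem set-up

### 2.1 Modeling with dynamic factors and feedback

A row $j\in[N]$ is a unit under a given treatment. Write

$$S_t=\{j:W_{j,t}=1\},\qquad \mathcal T_j=\{t:W_{j,t}=1\},\qquad n_j=|\mathcal T_j|,$$
$$m=\min_t|S_t|,\qquad n=\min_j n_j,\qquad \nu=\min\{m,n\}.$$

Let $W_t$ be column $t$ of $W$. The loadings are nonrandom, or are conditioned on. The filtration $\mathcal G_t$ contains the factors and the noise up to time $t$, together with any randomization used by the policy.

**Assumption 1 (Factor model).** We have $\|\Lambda_j\|,\|\mu\|\le B$ and $\|A^k\|\le B(1-1/B)^k$ for all $k$. For each $t$, the field $\mathcal G_{t-1}$ and the centered variables $\eta_t,\varepsilon_{1,t},\dots,\varepsilon_{N,t}$ are independent. The $\eta_t$ share one law, with covariance $I_r$ and density at most $B$. The sub-Gaussian norms of $F_0$, $\eta_t$ and $\varepsilon_{j,t}$ are at most $B$.

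The identity covariance is a normalization of the factors.

**Assumption 2 (No anticipation).** $W_t$ is $\mathcal G_{t-1}$-measurable.

The policy is unknown. It may be deterministic, pool information across units, and know the loadings and past factors.

Define

$$\kappa=\mathbb E\big[\|\eta_t\|^2\eta_t\big],\quad Q=A^\top A,\quad g=A^\top\mu+\kappa,\quad K=[\,g,\ Qg,\ \dots,\ Q^{r-1}g\,].$$

**Assumption 3 (Asymmetric dynamics).** $\|A^{-1}\|\le B$ and $\|K^{-1}\|\le B$.

*Remark 2.1 (Validity of Assum. 3).* If $(\mu,\kappa)\ne0$, the assumption holds, with some $B$, for Lebesgue-almost every $A$. Indeed, $\det K$ is a polynomial in $A$, so it suffices to find one point where it is nonzero. Take a small symmetric $A$ with distinct positive eigenvalues and no eigenvector orthogonal to $\kappa$ (to $\mu$, if $\kappa=0$). Then $g$ has a nonzero component along every eigenvector, and $\det K$ is a nonzero multiple of a Vandermonde determinant. In particular, $\mu=0$ is allowed when the innovations are skewed.

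**Definition 2.1 (Regular pattern).** The realized pattern is *regular* if $m\ge1$ and, for every $t$:

- $|S_t|\le Bm$;
- for every unit vector $v$, at most $m/(100r)$ rows $j\in S_t$ have $|v^\top\Lambda_j|<1/B$.

### 2.2 Forecast estimand

For a row $i$, an origin $t\le T$ and a horizon $h\ge0$, the target is

$$\theta_{i,t:t+h}=\mathbb E[\Lambda_i^\top F_{t+h}\mid\mathcal G_t]=\Lambda_i^\top\Big(A^hF_t+\sum_{k=0}^{h-1}A^k\mu\Big). \tag{2}$$

The case $t=T$ is the forecast target of Deb et al. The case $h=0$ is entrywise matrix completion.

## 3 Forecast method

Both estimators take only the observed outcomes, $W$ and $r$ as input.

### 3.1 General patterns

A *candidate* is a tuple $(\Lambda',F',\mu',A',\kappa')$. Its residuals are $\varepsilon'_{j,t}=Y_{j,t}-\Lambda_j'^\top F'_t$ on observed entries, and $\eta'_t=F'_t-\mu'-A'F'_{t-1}$ for $t\ge2$. Stack its moment conditions in the vector

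$$\psi'_t=\big(\eta'_t,\ \ \eta'_tF_{t-1}'^\top,\ \ \eta'_t\eta_t'^\top-I,\ \ \|\eta'_t\|^2\eta'_t-\kappa'\big).$$

Unprimed symbols refer to the truth. A set $U\subset\{2,\dots,T\}$ is *$k$-selectable* if some Boolean circuit with at most $k$ binary gates maps $(W_{t-1},W_t)$ to $\mathbf 1\{t\in U\}$ for all $t\ge2$. A candidate is *feasible* if it passes four tests.

**(F1)** All of $\|\Lambda'_j\|,\|F'_t\|,\|\mu'\|,\|A'\|,\|\kappa'\|,|\varepsilon'_{j,t}|$ are at most $\ell$. Moreover, $\sum_{j\in S}\Lambda'_j\Lambda_j'^\top\succeq(m/\ell)I$ whenever $S\subset S_t$ and $|S|\ge m/4$.

**(F2)** For all $t$ and $j$,
$$\Big\|\sum_{j\in S_t}\Lambda'_j\varepsilon'_{j,t}\Big\|\le\ell\sqrt{|S_t|},\qquad \Big\|\sum_{t\in\mathcal T_j}F'_t\varepsilon'_{j,t}\Big\|\le\ell\sqrt{n_j}.$$

**(F3)** For all $R\subset[N]$, $U\subset[T]$ and $x_j,y_t\in[-1,1]^{2r}$, with sums over the observed entries of $R\times U$,
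$$\Big(\sum x_j^\top y_t\,\varepsilon'_{j,t}\Big)^2\le\ell^2(|R|+|U|)\Big(1+\sum(x_j^\top y_t)^2\Big).$$

**(F4)** $\big\|\sum_{t\in U}\psi'_t\big\|\le\ell\sqrt{k|U|}$ for every $k\ge1$ and every $k$-selectable $U$.

The estimator $\hat\theta$ plugs any feasible candidate into (2), and is zero if there is none. We do not claim that it can be computed efficiently.

### 3.2 Dense patterns

For row $i$, let $\mathcal T_i^-=\mathcal T_i\cap[T-2]$. One *trial* has four steps.

1. **Draw anchors.** Pick $s$ uniformly from $\mathcal T_i^-$. For $a\in\{0,1,2\}$ and $b\in\{1,2,3\}$, draw a list $J_{ab}$ of $r$ rows uniformly with replacement from $S_{s+a}$. Put
$$V_a=\{t\in\mathcal T_i^-:J_{a'b}\subset S_{t+a'}\text{ for all }a'\le a\text{ and all }b\},\qquad y_t^{ab}=(Y_{j,t+a})_{j\in J_{ab}}.$$

2. **Regress on the anchors.** Compute
$$\hat\beta=\Big(\sum_{t\in V_0}y_t^{02}(y_t^{01})^\top\Big)^{-1}\sum_{t\in V_0}y_t^{02}Y_{i,t}.$$

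3. **Fit two transitions.** For $a=1,2$, let $z_t^b=(1,y_t^{a-1,b},y_t^{ab})$, and let $M_{bb'}$ be the average of $z_t^b(z_t^{b'})^\top$ over $V_a$. Average the tensor
$$z_t^1\otimes M_{13}M_{23}^{-1}z_t^2\otimes M_{12}M_{32}^{-1}z_t^3 \tag{3}$$
over $V_a$ and symmetrize it. Read the result as the moments of order at most three of a pair of $r$-vectors. From these moments, compute the least squares regression of the second vector on the first. Record the intercept $\mu_a$, the slope $A_a$, the covariance $\Omega_a$ of the residual $e$, and the mean $\kappa_a$ of $(e^\top\Omega_a^{-1}e)e$.

4. **Change coordinates.** Put $\hat g=\Omega_1A_2^\top\Omega_2^{-1}\mu_2+\kappa_1$ and $\hat Q=\Omega_1A_2^\top\Omega_2^{-1}A_2$. Output
$$[\,\hat g,\ \hat Q\hat g,\ \dots,\ \hat Q^{r-1}\hat g\,]^\top A_1^{-\top}\hat\beta.$$

Step 2 is instrumental variable factor analysis (Madansky, 1964). The tensor (3) is the three-view symmetrization of Anandkumar et al. (2014).

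Let $\hat\Lambda_i$ be the coordinatewise median of $\lceil\ell\rceil$ trials. Obtain $\hat F_t$ by regressing $(Y_{j,t})_{j\in S_t}$ on $(\hat\Lambda_j)_{j\in S_t}$. Each $\hat\Lambda_i$ and $\hat F_t$ is projected onto the ball of radius $\ell$ as soon as it is computed, and undefined outputs are set to zero. Finally, fit a VAR(1) with intercept to $\hat F$ by least squares and plug into (2). Call the result $\tilde\theta$. For fixed $r$, the fit takes $O(NT\ell)$ arithmetic operations.

## 4 Main results

### 4.1 Forecast error bound

**Theorem 4.1 (Error bound under feedback).** Under Assum. 1–3, the following holds with probability at least $1-C/(NT)$. If the pattern is regular and $\nu\ge\ell^C$, then for every choice of feasible candidate,

$$\max_{i\le N,\ t\le T}\ \sup_{h\ge0}\big|\hat\theta_{i,t:t+h}-\theta_{i,t:t+h}\big|\le\frac{\exp\big(C\sqrt{\log(NT)\log\log(NT)}\big)}{\sqrt{\min\{m,n\}}}, \tag{4}$$

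and

$$\frac1{T\sum_jn_j}\sum_{i,t}n_i\,\sup_{h\ge0}\big|\hat\theta_{i,t:t+h}-\theta_{i,t:t+h}\big|^2\le\frac{\ell^C}{\min\{m,n\}}. \tag{5}$$

See App. A for the proof. The forecasts are uniformly consistent whenever $m,n\ge(NT)^\alpha$ for some $\alpha>0$. Row $i$ and period $t$ may lie in different components of the observation graph.

**Corollary 4.1 (Forecast confidence intervals).** Let $I_{i,t,h}$ be the smallest interval containing the values of (2) over all feasible candidates. Under Assum. 1–2, with probability at least $1-C/(NT)$, if the pattern is regular then all these intervals cover their targets. Under the conditions of Thm. 4.1, their lengths are at most twice the bound (4).

Coverage follows from Lem. A.1, which shows that the truth is feasible. The length bound follows from Thm. 4.1.

### 4.2 Efficient forecasts

**Theorem 4.2 (Row-specific error bound).** Suppose Assum. 1–3 hold and $\min\{N,T\}\ge\ell^C$. With probability at least $1-C/(NT)$, if the pattern is regular and $m\ge N/B$, then for all $i,t,h$,

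$$\big|\tilde\theta_{i,t:t+h}-\theta_{i,t:t+h}\big|\le\ell^C\Big(\frac1{\sqrt N}+\frac1{\sqrt{n_i}}+\frac1{|S_t|}\sum_{j\in S_t}\frac1{\sqrt{n_j}}\Big). \tag{6}$$

See App. B for the proof. Here some rows may be observed only rarely.

### 4.3 Lower bounds

**Theorem 4.3 (Limits of forecasting).** Let the shocks be standard Gaussian, the factors stationary and $B$ sufficiently large.

(a) Fix a model satisfying Assum. 1 and 3 with $1/B\le\|\Lambda_i\|\le B/2$, and a nonrandom pattern with $n_i,|S_T|\ge1$. Every estimator of $\theta_{i,T:T+1}$ errs by at least $c(|S_T|^{-1/2}+n_i^{-1/2})$ with probability at least $c$, either in this model or after $\Lambda_i$ is moved by at most $n_i^{-1/2}$.

(b) In each case below there are two sequences of models satisfying Assum. 1, with regular patterns, $m=N/2=T$ and $\mathbb P(n\ge T^{1/3})\to1$, such that no estimator of $\theta_{i,T:T+1}$ is consistent in both.

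1. $\mu=0$, $A$ is any stable invertible matrix, and the pattern is nonrandom.
2. $r=2$, $\mu$ is arbitrary, $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, and Assum. 2 holds.
3. The dynamics are any that satisfy Assum. 3, but $W_t$ may depend on $F_t$ and $F_{t+1}$.

See App. C for the proof. Together with Thm. 4.1 and Rem. 2.1, this gives a dichotomy for Gaussian shocks and almost every stable $A$. Consistent forecasting under all non-anticipating policies with regular patterns and polynomially growing $m,n$ is possible if and only if $\mu\ne0$.

### 4.4 Examples

**Several arms.** Each unit $u$ receives one of a fixed number of arms $w$ in each period. The arms have their own loadings $\Lambda_u(w)$ and share the factors. The rows are the pairs $(u,w)$.

**Disjoint cohorts.** The rows form cohorts of size $m$, and the policy chooses one cohort to observe in each period.

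**Corollary 4.2 (Arms and cohorts).** Let the loadings be i.i.d. across units, with each row's loading having bounded support and bounded density. Let Assum. 1–3 hold conditionally on them. Then the regularity hypothesis can be omitted from Thm. 4.2 for several arms, and from Thm. 4.1 for disjoint cohorts. The constants now also depend on the loading law and the number of arms.

*Proof.* Each slab $\{x:|v^\top x|<1/B\}$ has probability $O(1/B)$. Enlarge $B$, and apply the Vapnik–Chervonenkis inequality to the class of slabs, within each arm or each cohort. Except with probability $CNe^{-cm}$, every possible pattern is regular. For several arms, $m/N$ is the reciprocal of the number of arms. ∎

The first example includes purely greedy treatment. It also includes switching all units to treatment at time $T/2$. In that case (6) forecasts every unit's untreated outcome at rate $N^{-1/2}+T^{-1/2}$, up to logarithms, with no control group.

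## 5 Discussion

For asymmetric autoregressive factors and regular patterns, the numbers of observations per row and per period control the forecast error, however the policy reacts to the past.

The price is reliance on the dynamics. They must stay constant, must not respond to treatment, and must have full-rank innovations, which excludes unit fixed effects. Under exogenous overlap, Deb et al. need neither asymmetry nor sub-Gaussian tails, and they obtain a normal limit, which we do not. We have not optimized the constants or the powers of $\ell$, and we report no experiments.

Three questions remain open for sparse patterns: whether the factor in (4) can be made polylogarithmic, whether the cross-sections may have very different sizes, and whether polynomial time is possible.

# Appendix

**Additional notation.** We may take $NT$ large. We write $a\lesssim b$ if $a\le\ell^Cb$, and $\tilde O(b)$ for a term of norm $\lesssim b$. The exponent depends only on $r$ and $B$. For a polynomial $p$, $\|p\|$ is the norm of its coefficient vector. For $R\subset[N]$, let $\operatorname{vol}(R)=\sum_{j\in R}n_j$.

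A nonnegative sequence $x_t$ is **$(\sigma,k)$-small** if $x_t\lesssim\sigma+\rho_t$ for some $\rho_t\ge0$ with $\sum_t\rho_t^2\le k$. By rescaling, $\sum_t\rho_t^2\lesssim k$ is enough.

Let $k\ge1/4$. A sequence $\Phi_t$ of bounded dimension is **$k$-simple** if $\|\Phi_t\|\lesssim1$ and one circuit with $\lesssim k$ gates computes it from the realized $(W_{t-1},W_t)$. The output has $O(\log NT)$ binary digits and any prescribed accuracy $(NT)^{-O(1)}$. Arithmetic on such numbers takes $\lesssim1$ gates. Hence fixed polynomials in simple sequences and in constants of size $\lesssim1$ are simple.

A **$k$-frame** is a $k$-simple sequence of pairs $(H_t,\bar H_t)_{t\in[T]}$ of $r\times r$ matrices whose circuit reads only $W_t$. Its lag is therefore also $k$-simple. Given a candidate, its *misfit* is
$$\xi_t=\|F'_t-H_tF_t\|+\|F_t-\bar H_tF'_t\|.$$

## A Proof of Thm. 4.1: Error bound under feedback

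The proof uses four lemmas, which are stated after it. Work on the event of Lem. A.1, with a regular pattern and $\nu\ge\ell^C$. Fix a feasible candidate. Form $g',Q',K'$ from it as in Sec. 2, and put $H_*=K'K^{-1}$ and
$$\Delta=\|H_*H_*^\top-I\|+\|H_*\mu-\mu'\|+\|H_*A-A'H_*\|+\|H_*\kappa-\kappa'\|.$$

**Step 1: average error.** Apply Lem. A.3 with $R=[N]$ and $\sigma=\nu^{-1/2}$. Here $1\le k\le BT/\nu$. Lem. A.4 gives $\Delta\lesssim\nu^{-1/2}$ and $\sum_t\|F'_t-H_*F_t\|^2\lesssim T/\nu$.

The orthogonal polar factor of $H_*$ is within $\Delta$ of $H_*$. Rotating the candidate by its inverse preserves feasibility, the forecasts and $\Delta$. After this rotation, put $e_t=\|F'_t-F_t\|$ and $f_j=\|\Lambda'_j-\Lambda_j\|$. Then
$$\|H_*-I\|+\|\mu'-\mu\|+\|A'-A\|\lesssim\nu^{-1/2},\qquad \sum_te_t^2\lesssim T/\nu. \tag{7}$$

**Step 2: loadings.** Apply Lem. A.2(ii) to $p_t(x)=W_{j,t}v^\top x$, for unit vectors $v$. Since $n_j\ge\ell^C$, the least eigenvalue of $\sum_{t\in\mathcal T_j}F_tF_t^\top$ is $\gtrsim n_j$. On observed entries,
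$$F_tF_t^\top(\Lambda'_j-\Lambda_j)=F_t\varepsilon_{j,t}-F'_t\varepsilon'_{j,t}+\tilde O(e_t).$$
Sum over $\mathcal T_j$ and use (F2) for both the truth and the candidate:
$$f_j\lesssim\nu^{-1/2}+\frac1{n_j}\sum_{t\in\mathcal T_j}e_t. \tag{8}$$
By Jensen's inequality and (7), $\sum_jn_jf_j^2\lesssim mT/\nu$.

**Step 3: iteration over level sets.** For $\sigma\ge\nu^{-1/2}$, let $R_\sigma=\{j:f_j>\sigma\}$ and $k=\operatorname{vol}(R_\sigma)/(m\nu)$. The sequence $e_t$ is $(\sigma,k)$-small. For $k<1/4$ this is Lem. A.3. For $k\ge1/4$ it follows from Lem. A.3, Lem. A.4 and Step 1.

By (8), there is $L=\ell^{C}\ge B$, not depending on $\sigma$, such that
$$f_j\le\frac L2\Big(\sigma+\frac1{n_j}\sum_{t\in\mathcal T_j}\rho_t\Big),\qquad \sum_t\rho_t^2\le k.$$
Each $j\in R_{L\sigma}$ thus satisfies $n_j\sigma^2\le\sum_{t\in\mathcal T_j}\rho_t^2$. Summing over these rows gives $\sigma^2\operatorname{vol}(R_{L\sigma})\le Bmk$, that is,
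$$\operatorname{vol}(R_{L\sigma})\le\frac{B}{\nu\sigma^2}\operatorname{vol}(R_\sigma).$$
Put $\sigma_s=L^s\nu^{-1/2}$. Step $s$ multiplies the volume by at most $L^{1-2s}$, so $\operatorname{vol}(R_{\sigma_{s+1}})\le L^{-s^2}NT$. For $s=\lfloor\sqrt{\log(NT)/\log L}\rfloor+1$ this set is empty. Lem. A.3 with $R=\emptyset$ then gives
$$\max_jf_j+\max_te_t\lesssim\sigma_{s+1}\le L^2e^{\sqrt{\log(NT)\log L}}\,\nu^{-1/2}.$$

**Step 4: forecasts.** Expanding $(A+(A'-A))^h$ shows that
$$\|A'^h\|\le B\big(1-1/B+B\|A'-A\|\big)^h\le B\big(1-1/(2B)\big)^h.$$
By telescoping, $\sum_h\|A'^h-A^h\|\le C\|A'-A\|$. Therefore
$$\sup_h|\hat\theta_{i,t:t+h}-\theta_{i,t:t+h}|\lesssim f_i+e_t+\|\mu'-\mu\|+\|A'-A\|. \tag{9}$$
Step 3 now gives (4), and Steps 1–2 give (5). ∎

**Lemma A.1 (The truth is feasible).** Under Assum. 1–2, there is an event of probability at least $1-C/(NT)$ on which:

- all $\|F_t\|,\|\eta_t\|,|\varepsilon_{j,t}|$ are at most $C\sqrt{\log NT}$;
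- the truth satisfies (F2)–(F4), and also (F1) if the pattern is regular;
- (F4) also holds for $\chi_t-\mathbb E[\chi_t\mid\mathcal G_{t-1}]$, where $\chi_t$ lists the monomials of degree at most four in $F_t$.

The other three lemmas hold pathwise on this event. Their circuits may therefore depend on the data and on the candidate.

**Lemma A.2 (Simple weights).** Let the sums run over $2\le t\le T$.

(i) If $\Phi_t$ is $k$-simple, then $|\sum\langle\Phi_t,\psi_t\rangle|\lesssim1+(k\sum\|\Phi_t\|^2)^{1/2}$. The same holds for the $\psi'_t$ of a feasible candidate.

(ii) If $p_t$ are polynomials of degree at most two with $k$-simple coefficients, then $\sum\|p_t\|^2\lesssim k+\sum p_t(F_t)^2$.

In the last two lemmas the pattern is regular, $\nu\ge\ell^C$, the candidate is feasible and $\sigma\ge\nu^{-1/2}$.

**Lemma A.3 (Compression).** Suppose $\|\Lambda'_j-\Lambda_j\|\le\sigma$ for all $j\notin R$, and let $k=\operatorname{vol}(R)/(m\nu)$. If $k<1/4$, then $\|F'_t-F_t\|$ is $(\sigma,k)$-small. Otherwise there is a $k$-frame with $(\sigma,k)$-small misfit.

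**Lemma A.4 (Rigidity).** If some $k$-frame has $(\sigma,k)$-small misfit, then $\Delta^2\lesssim\sigma^2+k/T$, and $\|F'_t-H_*F_t\|$ is $(\sigma+\Delta,k)$-small.

### A.1 Proof of Lem. A.1: The truth is feasible

By stability, $F_t$ has bounded sub-Gaussian norm. This gives the first item. The first item and regularity give (F1).

The rest follows from one martingale inequality. Let $z_s$ be an adapted sequence of length at most $NT$, with conditionally centered version $x_s$. Suppose $u\ge1$ and $\mathbb E[|z_s|;|z_s|>u]\le(NT)^{-20}$. Let $\mathcal P$ be a finite family of predictable sequences bounded by $NT$. With probability at least $1-(NT)^{-10}$,
$$\Big|\sum_s\phi_sx_s\Big|\le Cu\Big[\Big(1+\sum_s\phi_s^2\Big)\log(NT|\mathcal P|)\Big]^{1/2}\quad\text{for all }\phi\in\mathcal P. \tag{10}$$

To prove (10), truncate $z_s$ at $u$ and recenter, obtaining $\tilde x_s$. By Markov's inequality, this changes every sum by at most one, except with probability $(NT)^{-15}$. By Hoeffding's lemma, $\exp(\lambda\sum\phi_s\tilde x_s-2\lambda^2u^2\sum\phi_s^2)$ is a supermartingale. Apply Markov's inequality to it, with a union bound over $\mathcal P$ and over the dyadic ranges of $1+\sum\phi_s^2$.

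For the noise, order the entries by $t$ and then by $j$, revealing $W_t$ and $\eta_t$ before $\varepsilon_{1,t}$. Take $u=C\sqrt{\log NT}$. The weights $W_{j,t}\Lambda_j$ on one column, and $W_{j,t}F_t$ truncated at $u$ on one row, give (F2).

For (F3), fix $s=|R|+|U|$ and round $x_j,y_t$ to a grid of mesh $(NT)^{-3}$. This leaves at most $(NT)^{Cs}$ predictable weight sequences, and the rounding changes each sum by at most one. Apply (10) for each $s$.

Finally, there are at most $(C(N+k)^2)^k$ circuits with $k$ gates. By Assum. 2, each gives a predictable sequence. Also $\mathbb E[\psi_t\mid\mathcal G_{t-1}]=0$. For each $k\le T$, apply (10) to the coordinates of $\psi_t$ and $\chi_t$, with $u=C\log^2(NT)$. For $k>T$, the required bounds follow from the first item. ∎

### A.2 Proof of Lem. A.2: Simple weights

(i) Let $\tilde\Phi_t$ be the output of the circuit. Rounding contributes $\lesssim1$ to the sum. Each coordinate of $\tilde\Phi_t$ is a sum of $O(\log NT)$ terms $\pm2^b\mathbf 1\{t\in U_{b,\pm}\}$, one for each sign and digit. Each set is selectable with $\lesssim k$ gates, and $4^b|U_{b,\pm}|\le\sum_t\|\tilde\Phi_t\|^2$. Apply (F4) to each set.

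(ii) For every $\delta>0$ there is $c_\delta>0$ such that every nonzero polynomial of degree at most two satisfies
$$\mathbb P\big(|p(\eta_t)|\le c_\delta\|p\|\big)\le\delta. \tag{11}$$
Indeed, by Chebyshev's inequality and the density bound, it is enough to bound the volume of $\{|p|\le c\}$ inside a fixed ball. On the compact set $\|p\|=1$, this volume is upper semicontinuous in $p$ and decreases to zero as $c\downarrow0$. By Dini's theorem the convergence is uniform.

Let $\bar p_t=\int p_t(\mu+AF_{t-1}+x)^2\,d\mathbb P_\eta(x)$. A translation of size $\lesssim1$ changes coefficient norms by a factor $\lesssim1$, so (11) gives $\|p_t\|^2\lesssim\bar p_t$. Apply the argument of (i) to the centered $\chi_t$, with the coefficients of $p_t^2$ as weights. It gives
$$\sum\|p_t\|^2\lesssim\sum\bar p_t\lesssim\sum p_t(F_t)^2+1+\Big(k\sum\|p_t\|^2\Big)^{1/2}.$$
The AM–GM inequality finishes the proof. ∎

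### A.3 Proof of Lem. A.3: Compression

Note that $|R|\le\operatorname{vol}(R)/\nu=mk$.

**Periods with many accurate rows.** Let $c'_t=m^{-1}\sum_{j\in R\cap S_t}\Lambda'_j\varepsilon'_{j,t}$. Use (F3) with $x_j=\Lambda'_j/\ell$ and $y_t=c'_t/\ell^3$, padded with zeros. For every $U$, the quantity $q=m\sum_{t\in U}\|c'_t\|^2$ satisfies $q^2\lesssim(|R|+|U|)(1+q)$. Hence $q\le\ell^{C_1}(|R|+|U|)$ for a constant $C_1$.

Taking $U=\{t:m\|c'_t\|^2>2\ell^{C_1}\}$ gives $q\le2\ell^{C_1}|R|$. Since $\sigma\ge m^{-1/2}$, the sequence $\|c'_t\|$ is $(\sigma,k)$-small. By (F2), so is $m^{-1}\|\sum_{j\in S_t\setminus R}\Lambda'_j\varepsilon'_{j,t}\|$. The same holds for the truth.

For $j\in S_t\setminus R$,
$$\Lambda_j\Lambda_j^\top(F'_t-F_t)=\Lambda_j\varepsilon_{j,t}-\Lambda'_j\varepsilon'_{j,t}+\tilde O(\sigma).$$
Summing over these rows and using (F1) shows that
$$\|F'_t-F_t\|\,\mathbf 1\{|S_t\setminus R|\ge m/4\}\quad\text{is $(\sigma,k)$-small.} \tag{12}$$
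If $k<1/4$, then $|R|<m/4$ and (12) covers every period. Assume from now on that $k\ge1/4$.

**The remaining periods.** Let $U=\{t:|R\cap S_t|\ge m/4\}$. Then $|U|\le4\operatorname{vol}(R)/m\le4mk$. On observed entries, put
$$D_{j,t}=\Lambda_j'^\top F'_t-\Lambda_j^\top F_t=\varepsilon_{j,t}-\varepsilon'_{j,t}.$$
Apply (F3) to the truth and to the candidate, with $x_j=(\Lambda'_j,-\Lambda_j)/\ell$ and $y_t=(F'_t,F_t)/\ell$. As above,
$$\sum_{t\in U}\sum_{j\in R\cap S_t}D_{j,t}^2\lesssim|R|+|U|\lesssim mk.$$

Form $J\subset R$ by keeping each row independently with probability $\pi=\ell^{10}/m$. With positive probability, both of the following hold.

- $|J|\lesssim k$ and $\sum_{t\in U}\sum_{j\in J\cap S_t}D_{j,t}^2\lesssim k$. This follows from Markov's inequality.
- For every $t$, the sums of $1$, $\Lambda_j\Lambda_j^\top$ and $\Lambda'_j\Lambda_j'^\top$ over $J\cap S_t$ are within $\ell^9/4$ of $\pi$ times their sums over $R\cap S_t$. This follows from Bernstein's inequality, since the summands have entries at most $\ell^2$ and the total variances are at most $B\ell^{14}$.

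Fix such a $J$, and call $t$ *heavy* if $|J\cap S_t|\ge\ell^{10}/2$.

If $t$ is not heavy, then $|R\cap S_t|\le3m/4$. Set $H_t=\bar H_t=I$. The misfit on these periods is controlled by (12).

If $t$ is heavy, then $t\in U$. By (F1), both Gram matrices over $J\cap S_t$ dominate $I$. With sums over $J\cap S_t$, set
$$H_t=\Big(\sum\Lambda'_j\Lambda_j'^\top\Big)^{-1}\sum\Lambda'_j\Lambda_j^\top,\qquad \bar H_t=\Big(\sum\Lambda_j\Lambda_j^\top\Big)^{-1}\sum\Lambda_j\Lambda_j'^\top.$$
Then $F'_t-H_tF_t$ is the least squares coefficient of $(D_{j,t})_j$ on $(\Lambda'_j)_j$, and symmetrically for $\bar H_t$. Thus $\xi_t^2\le4\sum_{j\in J\cap S_t}D_{j,t}^2$, and these terms sum to $\lesssim k$.

The matrices have norm $\lesssim1$, because $|J\cap S_t|\lesssim1$. To compute them, a circuit reads the $|J|$ bits $(W_{j,t})_{j\in J}$, counts them, adds the corresponding hard-wired matrices, and inverts two matrices that dominate $I$. This takes $\lesssim k$ gates. ∎

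### A.4 Proof of Lem. A.4: Rigidity

Put $d_t=\|H_t-H_*\|_F$. For $t\ge2$, put $s_t=d_t+d_{t-1}+\Delta$, $\zeta_t=\xi_t+\xi_{t-1}$, and
$$\Gamma_t=H_tA-A'H_{t-1},\qquad b_t=H_t\mu-\mu'+\Gamma_tF_{t-1},$$
$$M_t=H_tH_t^\top-I,\qquad u_t=H_t\kappa-\kappa'.$$
The sequences $H_t\mu-\mu'$, $\Gamma_t$, $M_t$ and $u_t$ are $k$-simple, with norms $\lesssim s_t$. We will use $\|H_t^\top H_t-I\|=\|M_t\|$. Substitution gives
$$\eta'_t=H_t\eta_t+b_t+\tilde O(\zeta_t). \tag{13}$$

Let $w_t\in\{0,1\}$ be computed from $W_t$ with $\lesssim k$ gates, and let $v_t=\max\{w_t,w_{t-1}\}$. Define
$$\mathsf X=\sum_{t\ge1}w_td_t^2,\qquad \mathsf S=\sum_{t\ge2}v_ts_t^2,\qquad \mathsf Z=\sum_{t\ge2}v_t\zeta_t^2,$$
$$\mathsf G=\sum_{t\ge2}v_t\big(\|b_t\|^2+\|M_t\|_F^2+\|u_t\|^2\big).$$

**Step 1: the tests control $\mathsf G$.** The vector $b'_t=H_t\mu-\mu'+\Gamma_t\bar H_{t-1}F'_{t-1}$ equals $b_t+\tilde O(s_t\zeta_t)$. By (13),
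$$\|b_t\|^2=\big[b_t'^\top\eta'_t-b_t^\top H_t\eta_t\big]+\tilde O(s_t\zeta_t),$$
$$\|M_t\|_F^2=\big[\langle M_t,\eta'_t\eta_t'^\top-I\rangle-\langle H_t^\top M_tH_t,\eta_t\eta_t^\top-I\rangle\big]+\tilde O\big(\|M_t\|\|b_t\|+s_t\zeta_t\big),$$
$$\|u_t\|^2=\big[u_t^\top(\|\eta'_t\|^2\eta'_t-\kappa')-u_t^\top H_t(\|\eta_t\|^2\eta_t-\kappa)\big]+\tilde O\big(\|u_t\|(\|b_t\|+\|M_t\|)+s_t\zeta_t\big).$$
Each bracket has the form $\langle\Phi'_t,\psi'_t\rangle-\langle\Phi_t,\psi_t\rangle$, with $k$-simple weights of norm $\lesssim s_t$. Multiply by $v_t$, sum, and apply Lem. A.2(i) and the Cauchy–Schwarz inequality. Treating the three lines in order, and absorbing the cross terms by AM–GM, we get
$$\mathsf G\lesssim1+\sqrt{\mathsf S(k+\mathsf Z)}. \tag{14}$$

**Step 2: the next transition determines $H_t$.** Consider
$$p_t(x)=\|\mu+Ax\|^2-\|\mu'+A'H_tx\|^2.$$
For $t<T$ we have $\mu'+A'H_tF_t=H_{t+1}(\mu+AF_t)-b_{t+1}$. Hence $|p_t(F_t)|\lesssim\|b_{t+1}\|+\|M_{t+1}\|$. Also $|p_T(F_T)|\lesssim1$. Lem. A.2(ii), applied to $w_tp_t$, yields
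$$\sum_{t\ge2}w_t\|p_t\|^2\lesssim k+\mathsf G.$$

The linear and quadratic coefficients of $p_t$ are $2(A^\top\mu-H_t^\top A'^\top\mu')$ and $Q-H_t^\top Q'H_t$. Multiply them on the left by $H_t$, and write $\delta_t=\|p_t\|+\|M_t\|+\|u_t\|$. This gives
$$H_tg=g'+\tilde O(\delta_t),\qquad H_tQ=Q'H_t+\tilde O(\delta_t).$$
Consequently $H_tK=K'+\tilde O(\delta_t)$, and Assum. 3 gives $d_t\lesssim\delta_t$ for $t\ge2$. Since $d_1\lesssim1$,
$$\mathsf X\lesssim k+\mathsf G. \tag{15}$$

**Step 3: the parameters.** Take $w_t\equiv1$. For $t\ge2$, the three quantities
$$\|H_*H_*^\top-I\|,\qquad\|H_*\kappa-\kappa'\|,\qquad\|H_*\mu-\mu'+(H_*A-A'H_*)F_{t-1}\|$$
are all $\lesssim\|M_t\|+\|u_t\|+\|b_t\|+d_t+d_{t-1}$. Square and sum over $t$. Apply Lem. A.2(ii) to each coordinate of the affine map in the third quantity; shifting the time index costs $\lesssim1$. The result is $T\Delta^2\lesssim1+\mathsf G+\mathsf X$.

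By (15) and (14), $\mathsf S\lesssim\mathsf X+T\Delta^2\lesssim k+\sqrt{\mathsf S(k+\mathsf Z)}$. Thus $\mathsf S\lesssim k+\mathsf Z\lesssim k+T\sigma^2$. As $\mathsf S\ge(T-1)\Delta^2$, the first claim follows.

**Step 4: localization.** Let $\tau=\Delta+\ell^{C_2}\sigma$, with $C_2$ chosen below. Define $w_t$ by comparing the computed value of $d_t^2$ with $2\tau^2$. Since $\tau\ge N^{-1/2}$, we have $d_t>\tau$ when $w_t=1$, and $d_t\le2\tau$ when $w_t=0$.

If $v_t=1$, it follows that $s_t\le4\max\{w_td_t,w_{t-1}d_{t-1}\}$. Hence $\mathsf S\le32\mathsf X$. Also $\sum v_t\le2\mathsf X/\tau^2$, so $\mathsf Z\lesssim k+\mathsf X\sigma^2/\tau^2$. By (14) and (15),
$$\mathsf X\lesssim k+\sqrt{k\mathsf X}+\mathsf X\sigma/\tau,$$
with an implied exponent that does not depend on $C_2$. Choosing $C_2$ large absorbs the last term, and leaves $\mathsf X\lesssim k$. Finally,
$$\|F'_t-H_*F_t\|\le\xi_t+\ell d_t\le\xi_t+2\ell\tau+\ell w_td_t,$$
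which is $(\sigma+\Delta,k)$-small. ∎

## B Proof of Thm. 4.2: Row-specific error bound

Let $P=A^{-1}K$ and $\epsilon_i=N^{-1/2}+n_i^{-1/2}$. Both $P$ and $P^{-1}$ are bounded. Work on the events of Lem. A.1 and of Lem. B.1 below, and let $\bar\epsilon_t$ be the average of $\epsilon_j$ over $S_t$.

In the regression defining $\hat F_t$, replacing $\hat\Lambda_j$ by $P^\top\Lambda_j$ changes the sample moments by $\tilde O(\bar\epsilon_t)$. By (F1) and (F2),
$$\|\hat F_t-P^{-1}F_t\|\lesssim\bar\epsilon_t.$$
When $\bar\epsilon_t>\ell^{-C}$, this bound holds because of the projection. Next,
$$\frac1T\sum_t\bar\epsilon_t\le\frac1{mT}\sum_{j:n_j>0}n_j\epsilon_j\le B\big(N^{-1/2}+T^{-1/2}\big).$$

By Lem. A.2(ii), the sample moment matrix of $(1,F_{t-1})$ has least eigenvalue $\gtrsim1$. Together with (F4) for $U=\{2,\dots,T\}$, this shows that the fitted intercept and slope are within $\tilde O(N^{-1/2}+T^{-1/2})$ of $P^{-1}\mu$ and $P^{-1}AP$. The target (2) is invariant under this change of basis, so the perturbation bound (9) gives (6). ∎

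**Lemma B.1 (Loadings in common coordinates).** In the setting of Thm. 4.2, with probability at least $1-C/(NT)$, if the pattern is regular and $m\ge N/B$, then $\|\hat\Lambda_i-P^\top\Lambda_i\|\lesssim\epsilon_i$ for all $i$.

### B.1 Proof of Lem. B.1: Loadings in common coordinates

Because of the projection, only rows with $\epsilon_i\le\ell^{-C}$ need attention. Let $\delta=B^{-9r}/200$, and let $\mathbf J\in[N]^{9r}$ list all the anchors.

**Properties of the data.** With probability at least $1-C/(NT)$, the following hold for all such $i$.

**(D1)** For every $\mathbf J$ and $a=1,2$,
$$\Big\|\sum_{t\in V_0}F_t\varepsilon_{i,t}\Big\|+\Big\|\sum_{t\in V_a}\psi_{t+a}\Big\|\lesssim\sqrt{n_i}.$$
This is (10) for a family of size $N^{9r+1}$, because $\{t\in V_a\}\in\mathcal G_{t+a-1}$ for $a=0,1,2$.

**(D2)** For $a=0,1,2$, the matrix $E_a=(W_{j,t+a}\varepsilon_{j,t+a})_{j\in[N],\,t\in\mathcal T_i^-}$ satisfies $\|E_a\|^2\lesssim N+n_i$. This is (F3), applied to the entries of two unit vectors.

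**(D3)** If $a\in\{0,1\}$, $V\subset\mathcal T_i^-$ and $|V|\ge\delta n_i$, then the moment matrix of $(1,F_{t+a})$ over $V$ has least eigenvalue $\gtrsim1$.

To prove (D3), fix a unit vector $v$. By (11), the conditional probability that $|v^\top(1,F_{t+a})|\le2\ell^{-2}$, given $\mathcal G_{t+a-1}$, is at most $\delta/4$ whenever $\|F_{t+a-1}\|\le\ell$. Apply (10) to these indicators, with weights $W_{i,t}$, for $v$ in an $\ell^{-4}$-net. It follows that for every unit $v$, at most $\delta n_i/2$ periods of $\mathcal T_i^-$ have $|v^\top(1,F_{t+a})|\le\ell^{-2}$.

**Properties of the anchors.** Condition on the data. The law of $\mathbf J$ in one trial satisfies
$$\mathbb P(\mathbf J)\le\frac{|V_2(\mathbf J)|}{|\mathcal T_i^-|}\Big(\frac BN\Big)^{9r}. \tag{16}$$
Summing over $\mathbf J$ shows that $|V_2|\ge\delta n_i$ with probability at least $0.99$. Note that $V_2\subset V_1\subset V_0$.

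Let $H_{ab}$ have rows $\Lambda_j^\top$ for $j\in J_{ab}$. By regularity, each row lies at distance at least $1/B$ from the span of the earlier rows in its list, except with probability $1/(100r)$. So with probability at least $0.91$, all nine matrices have $|\det H_{ab}|\ge B^{-r}$, and hence bounded inverses.

Now consider the noise. The trial uses the two sums in $\hat\beta$, the matrices $M_{bb'}$ with $b\ne b'$, and the average of $z_t^1\otimes z_t^2\otimes z_t^3$. Up to normalization, each entry is a sum over some $V_a$ of a product of at most three outcomes. These belong to row $i$ or to distinct positions of $\mathbf J$.

Remove the noise from the anchor outcomes one position at a time. Each removal changes the sum by $(E_{a'}\phi)_j$, where $j$ is the row in that position and $a'$ is its time offset. The entry $\phi_t$ is the product of the other factors and of the indicator that the other anchors defining $V_a$ are observed. Thus $\phi$ depends only on the other positions, and $|\phi_t|\lesssim1$. For uniformly distributed $\mathbf J$, (D2) gives
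$$\mathbb E\,(E_{a'}\phi)_j^2\lesssim\frac{(N+n_i)n_i}N\le n_i^2\epsilon_i^2.$$
By (16), the actual law has density at most $B^{9r}$ relative to the uniform law. By Markov's inequality, all these changes are $\tilde O(n_i\epsilon_i)$ with probability at least $0.99$. The noise of row $i$ is removed last, using (D1).

**Output of a trial.** The three anchor events hold together with probability at least $0.89$. Suppose they do, and first run the trial on noiseless outcomes. Write $H_a=H_{a1}$.

Let $\Sigma$ be the moment matrix of $(1,F_{t+a-1},F_{t+a})$ over $V_a$. This vector is a well-conditioned linear image of $(1,F_{t+a-1},\eta_{t+a})$. By (D1) and (D3), $\Sigma$ has least eigenvalue $\gtrsim1$.

With $D_b=\operatorname{diag}(1,H_{a-1,b},H_{ab})$, we have $M_{bb'}=D_b\Sigma D_{b'}^\top$. The two matrices in (3) are therefore $D_1D_2^{-1}$ and $D_1D_3^{-1}$. So (3) returns exactly the sample moments of $(H_{a-1}F_{t+a-1},H_aF_{t+a})$. By (D1) and (D3), up to errors $\tilde O(\epsilon_i)$,
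$$\mu_a=H_a\mu,\quad A_a=H_aAH_{a-1}^{-1},\quad \Omega_a=H_aH_a^\top,\quad \kappa_a=H_a\kappa,\quad \hat\beta=H_0^{-\top}\Lambda_i.$$
It follows that $\hat g=H_1g$ and $\hat Q=H_1QH_1^{-1}$ up to such errors, and that the output is
$$(H_1K)^\top(H_1AH_0^{-1})^{-\top}H_0^{-\top}\Lambda_i+\tilde O(\epsilon_i)=P^\top\Lambda_i+\tilde O(\epsilon_i).$$

Starting from the averages, the trial performs a bounded number of matrix operations, and every inverse has norm $\lesssim1$. Restoring the noise perturbs the averages, and hence the output, by $\tilde O(\epsilon_i)$.

By Hoeffding's inequality, a majority of the $\lceil\ell\rceil$ trials succeed, except with probability $e^{-c\ell}$. A union bound over the rows completes the proof. ∎

## C Proof of Thm. 4.3: Limits of forecasting

We use a two-point argument. Suppose that, in two models, the data are the same randomized function of a variable $Z$. Let its laws be $P_\pm$, with $\mathrm{KL}(P_+\|P_-)\le D$, and let the targets be $\theta_\pm(Z)$. The Bretagnolle–Huber inequality $\int\min(dP_+,dP_-)\ge e^{-D}/2$ gives, for every estimator,
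$$\sum_\pm P_\pm\big(|\hat\theta-\theta_\pm|>x\big)\ge\tfrac12e^{-D}-P_+\big(|\theta_+-\theta_-|\le2x\big). \tag{17}$$

**Part (a).** Add $n_i^{-1/2}\mathbf e_1$ to $\Lambda_i$, and let $Z$ consist of the data and the factors. The divergence is $(2n_i)^{-1}\sum_{t\in\mathcal T_i}\mathbb EF_{t,1}^2\le C$. The targets differ by $n_i^{-1/2}\mathbf e_1^\top(\mu+AF_T)$, a Gaussian variable with variance at least $1/(B^2n_i)$. So (17) gives the term $n_i^{-1/2}$.

Next, reveal all parameters and $F_0,\dots,F_{T-1}$. Given these and the data, $F_T$ is Gaussian with covariance at least $(1+B^2|S_T|)^{-1}I$. Since $\|A^\top\Lambda_i\|\ge B^{-2}$, this gives the term $|S_T|^{-1/2}$. Take the larger of the two bounds.

**Part (b).** Use two blocks of $m=T$ rows, and observe exactly one block in each period. In model $+$, both blocks have the same list of loadings. Choose the list to satisfy Def. 2.1 and to contain $\mathbf e_1$, which is the loading of the target row. In model $-$, multiply the loadings of block 2 by a diagonal sign matrix $\Pi$.

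In model $+$, let $F^\circ=F$. In model $-$, let $F_t^\circ=\Pi F_t$ when block 2 is observed, and $F^\circ_t=F_t$ otherwise. The data are then the same randomized function of $Z=(F^\circ,W)$. By (17), it suffices to show that the divergence is bounded and that the gap between the targets has a fixed nondegenerate Gaussian law.

*Case 1.* Take $\Pi=-I$, and observe block 2 after time $T/2$. Only the transition at the switch differs between the models, so the divergence is $2\mathbb E\|AF_0\|^2$. For a target in block 1, the gap is $2\mathbf e_1^\top AF_T^\circ$.

*Case 2.* Take $\Pi=\operatorname{diag}(-1,1)$, so that $A\Pi=A$, and let $n_0=\lceil T^{1/3}\rceil$. Observe block 2 in the first $n_0$ periods $t<T$ with $|\mathbf e_1^\top\mu+F_{t-1,2}|\le1/n_0$. The variables $F_{t,2}$ are i.i.d. Gaussian, so there are $n_0$ such periods with probability tending to one.

The policy is the same function of $F^\circ$ in both models. Only the transitions into block 2 differ, and each contributes at most $2/n_0^2$ to the divergence. For a target in block 2, the gap is $2(\mathbf e_1^\top\mu+F^\circ_{T,2})$.

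*Case 3.* Take $\Pi=-I$. Given the factors at odd times, those at even times are independent, with positive conditional densities $\varphi_t$. At each even $t<T$, independently observe block 2 with probability $\min\{1,\varphi_t(-F_t)/\varphi_t(F_t)\}$. This rule uses only $F_{t-1}$, $F_t$ and $F_{t+1}$.

On the event that block 2 is observed, $F_t$ has the conditional sub-density $\min\{\varphi_t(x),\varphi_t(-x)\}$, which is even. Hence $Z$ has the same law in both models. By the ergodic theorem, block 2 is observed in a positive fraction of the periods. For a target in block 2, the gap is $2\mathbf e_1^\top(\mu+AF_T^\circ)$. ∎
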